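\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[breaklinks=true,colorlinks=false,bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Differential Privacy from Maximum Likelihood Decoding over the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
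We study a count that is encoded deterministically, sent over a binary symmetric channel with a fixed crossover probability $p\in(0,\frac12)$, and recovered by maximum likelihood decoding. Only the decoded value is released. Can such a system, with no added noise, compete with the best $\epsilon$-differentially private mechanism, whose error probability is about $2e^{-\epsilon}$? We show that it can when $\epsilon$ is large, at every rate below capacity. In the limit of large block length, the least average error probability is $2e^{-\epsilon}+\Theta(\sqrt{\epsilon}\,e^{-2\epsilon})$ along an unbounded sequence of privacy levels. Between consecutive levels it is asymptotically flat, and exceeds $2e^{-\epsilon}$ by a factor of at most $\frac{1}{4p(1-p)}+o(1)$. The privacy contributed by the decoder is essential: if the channel output itself must be private, the error decays with less than half this exponent. Linear codes under syndrome decoding also fall short, since for fixed $\epsilon$ their error probability tends to one as the dimension grows.
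\end{abstract}

\begin{IEEEkeywords}
Differential privacy, privacy for free, maximum likelihood decoding, geometric mechanism, channel capacity, counting queries.
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP) bounds the influence of any one individual on a published statistic \cite{DR}. For a counting query, its cost in accuracy is known exactly. The geometric mechanism is optimal \cite{GRS}, and as the range of the count grows, the least probability of reporting a wrong value at privacy loss $\epsilon$ tends to
\begin{equation}\label{geo}
P_{\mathrm{geo}}(\epsilon)\triangleq\frac{2}{1+e^{\epsilon}}.
\end{equation}
This holds for the average error and for the worst-case error \cite{GRS,RV2}.

When the statistic has to cross a noisy channel, one may hope that the channel will supply the required randomness. This is known as \emph{privacy for free} \cite{LS,VS}. Rassouli and Varasteh \cite{RV1} examined it for a count sent with a Hamming code of length $n$ over a binary symmetric channel (BSC) with crossover probability $p$. They measure privacy at the output of the \emph{maximum likelihood} (ML) decoder, and they find the best arrangement of the codewords. Its privacy loss equals $3\ln\frac{1-p}{p}$, which is the loss of the channel output, minus a term of order $1/n$. That small term is the privacy contributed by the decoder.

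We ask how large this contribution can be made when the code is free to be chosen. An ML decoder is designed only to minimize the error probability. Can a deterministic code, the channel and its ML decoder nevertheless approach the benchmark \eqref{geo}, and how much rate must be given up for this?

The closest constructions are the robust Gray codes of Lolck and Pagh \cite{LP}, which grew out of the unary encoding in \cite{ALP}. Their rate was improved in \cite{FW} and brought to capacity in \cite{GW,CFGWY}. These works bound the privacy loss through the distance between consecutive codewords. They therefore protect the whole channel output, and we shall see that no guarantee of this kind can approach \eqref{geo} on a fixed channel for large $\epsilon$. In \cite{RV2}, the benchmark is attained over certain fixed channels, but with a randomized mechanism placed before the channel. The principle that the index of a largest noisy score can be more private than the scores themselves is familiar from report-noisy-max \cite{DR,LPB}. In our setting there are exponentially many dependent scores, and pure DP requires a multiplicative comparison of the winning probabilities of every one of them.

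The analysis rests on a code with two parts. A long \emph{payload} carries the rate and changes rarely, one bit at a time. A short periodic \emph{clock} advances at every count. Once the received payload is fixed, ML decoding of the whole word reduces to decoding the clock with a slowly varying bias. We design the clock to be private under every such bias, so the decoding regions of the payload never have to be computed.

Our contributions are as follows, all for fixed $p$ and large $\epsilon$. First, we construct codes of rate approaching capacity whose ML decoders have average error $(1+o(1))P_{\mathrm{geo}}(\epsilon)$ along an unbounded sequence of privacy levels. Their worst-case error is within a constant factor of this. Second, we prove converses for all codes and all tie-breaking rules. They show that the optimal tradeoff is asymptotically a staircase, and they determine the order of its gap to \eqref{geo} at the corners. Finally, we show that linear codes of growing dimension under syndrome decoding, which include the Hamming codes, cannot approach this tradeoff.

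\section{Preliminaries}

\subsection{Differential Privacy}
Let $\cM\triangleq[0:M-1]$, with $M\ge2$, be the range of a counting query, and let $p_{j,i}$ be the probability that $j$ is released when the count is $i$. Changing one record moves the count by at most one. The release is therefore $\epsilon$-differentially private if
\begin{equation}\label{dp}
p_{j,i'}\le e^{\epsilon}p_{j,i}\quad\text{for all } j \text{ and all } |i-i'|=1.
\end{equation}
The least such $\epsilon$ is the \emph{privacy loss}. With $\lambda_i\triangleq1-p_{i,i}$, the average and worst-case error probabilities are $P_e\triangleq\frac1M\sum_i\lambda_i$ and $P_{\max}\triangleq\max_i\lambda_i$.

\subsection{Codes and ML Decoding}
Fix $p\in(0,\frac12)$, and let $W(\by|\bc)$ be the transition law of the BSC$(p)$. Put
\begin{equation*}
\Lambda\triangleq\frac{1-p}{p},\quad Z\triangleq2\sqrt{p(1-p)},\quad\theta\triangleq1-2p.
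\end{equation*}
The capacity is $C\triangleq1-H(p)$, where $H$ is the binary entropy in bits. Constants implied by $O$, $\Omega$, $\Theta$ and ``sufficiently large'' depend only on $p$. We write $d_H$ for Hamming distance and $\|x\|_N$ for the distance from $x$ to the nearest multiple of $N$.

A code of length $n$ is a list $\bc_0,\dots,\bc_{M-1}\in\{0,1\}^n$, and the count $i$ is sent as $\bc_i$. An ML decoder releases the index of a codeword nearest to the received word. Unless a rule is specified, ties may be broken in any way, possibly at random.

Let $X_\ell$ be the number of flipped positions minus the number of unflipped positions in $\ell$ channel uses. The error probability of the repetition code of length $\ell$ is
\begin{equation*}
q_\ell\triangleq\Pr\{X_\ell>0\}+\tfrac12\Pr\{X_\ell=0\}.
\end{equation*}
If $d_H(\bc,\bc')=\ell$, then
\begin{equation}\label{overlap}
\sum_{\by}\min\{W(\by|\bc),W(\by|\bc')\}=2q_\ell.
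\end{equation}

\begin{remark}
As in \cite{RV1}, privacy refers to an observer of the decoded value. An observer of the channel output faces the loss
\begin{equation*}
\epsilon_{\mathrm{ch}}\triangleq\ln\Lambda\cdot\max_i d_H(\bc_i,\bc_{i+1}).
\end{equation*}
Any gain over $\epsilon_{\mathrm{ch}}$ presupposes that the receiver discloses only its decision.
\end{remark}

\section{Main results}

In this section, we construct the codes, prove the converses, and combine the two into the optimal tradeoff. The construction uses three lemmas. The first collects standard binomial estimates.

\begin{lemma}\label{lem1}
For $\ell\ge1$ and every real $x$,
\begin{equation}\label{tail}
\Pr\{X_\ell\ge x\}=O\big(Z^\ell\Lambda^{-x/2}/\sqrt{\ell}\big).
\end{equation}
For every integer $x\equiv\ell\pmod 2$ with $|x|\le\ell$,
\begin{equation}\label{point}
\Pr\{X_\ell=x\}\ge Z^\ell\Lambda^{-x/2}e^{-x^2/\ell}/\sqrt{2\ell}.
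\end{equation}
Moreover, $q_\ell$ is nonincreasing and $q_\ell=\Theta(Z^\ell/\sqrt\ell)$. For odd $d$, we have $q_{d+1}=q_d$, and $q_{d+2}/q_d\to Z^2$ as $d\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

The second lemma supplies the payload. It interpolates bit by bit between Gray-ordered codewords of a linear code, an idea taken from robust Gray codes \cite{LP,FW,GW}. We prove the form needed here, which concerns a closed walk and all of its words near the received word.

\begin{lemma}\label{lem2}
Let $2\le k\le\nu$ and $1\le\Delta\le2^k$ be integers, and let $0\le\rho\le\nu/2$. There are a multiple $N\ge2^k$ of $\Delta$ and words $\ba_x\in\{0,1\}^\nu$, $x\in\mathbb Z_N$, with $d_H(\ba_x,\ba_{x+1})\le1$ and the following property. For every $x$, if $\ba_x$ is sent and $\by$ is received, then, except with probability at most
\begin{equation}\label{fail}
2\nu^4\,2^{k-\nu(1-H(\rho/\nu))},
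\end{equation}
every $x'$ with $d_H(\by,\ba_{x'})\le\rho$ satisfies
\begin{equation}\label{spread}
\|x-x'\|_N\le2d_H(\ba_x,\ba_{x'})+1.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppB}.
\end{proof}

We next define the clock. Fix an odd integer $m=m(p)$ so large that
\begin{equation}\label{mcond}
\begin{aligned}
&m\theta>16, && m\theta^2\ge32\ln(1/Z),\\
&m\ln(1/Z)>32, && Z^{m-4}\Lambda^2\le1.
\end{aligned}
\end{equation}
Fix also an even integer $\gamma=\gamma(p)\ge2$ such that
\begin{equation}\label{gcond}
\Pr\{X_{d-\gamma}\ge2\}\ge2\Lambda q_d\quad\text{for all odd }d\ge\gamma+3.
\end{equation}
This is possible because \eqref{point} with $x=3$ bounds the left side below by $Z^{d-\gamma}\Lambda^{-3/2}e^{-3}/\sqrt{2d}$.

Let $d$ be odd and sufficiently large, let $K$ be even with $2\le K\le Z^{-d}$, and put $L\triangleq6dK$. The clock consists of $L$ blocks, indexed by $v\in\mathbb Z_L$, of lengths
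\begin{equation*}
\ell_v\triangleq\begin{cases}
(d+1)/2,& v\text{ odd},\\
(d-1)/2,& v\text{ even},\ K\nmid v,\\
(d-1)/2-\gamma,& K\mid v.
\end{cases}
\end{equation*}
For a \emph{state} $r\in\mathbb Z_L$, the word $\bb_r$ has ones on the blocks in the \emph{window} $\cI_r\triangleq\{r-m+1,\dots,r\}$ and zeros elsewhere. Hence
\begin{equation}\label{clockdist}
d_H(\bb_r,\bb_u)=d\min\{\|r-u\|_L,m\}+O(1).
\end{equation}
The \emph{step} $\{r-1,r\}$ flips the blocks $r$ and $r-m$, one odd and one even. If $r\equiv0$ or $r\equiv m\pmod K$, it flips $d-\gamma$ positions and is called \emph{short}. Otherwise it flips $d$ positions and is called \emph{full}.

A \emph{bias} is a real vector $\sigma=(\sigma_r)_{r\in\mathbb Z_L}$. It is \emph{admissible} if its entries have distinct fractional parts and
\begin{equation}\label{adm}
\begin{aligned}
|\sigma_r-\sigma_{r-1}|&<1&&\text{if }K\nmid r,\\
|\sigma_r-\sigma_{r-1}|&<2&&\text{if }K\mid r,\\
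|\sigma_r-\sigma_s|&\le4d&&\text{for all }r,s.
\end{aligned}
\end{equation}
When $\bb_u$ is sent and $\bz$ is received, let $Q_\sigma(r|u)$ be the probability that $r$ is the state maximizing $\sigma_r-d_H(\bz,\bb_r)$. The maximizer is unique because the fractional parts are distinct.

\begin{lemma}\label{lem3}
For every admissible $\sigma$, every step $\{u,u'\}$ and every state $r$,
\begin{equation*}
\frac{Q_\sigma(r|u')}{Q_\sigma(r|u)}\le
\begin{cases}
(1+O(Z^d))/q_d,&\text{if the step is full},\\
1/(\Lambda q_d),&\text{if the step is short}.
\end{cases}
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{AppC}.
\end{proof}

A short step thus leaves a spare factor $\Lambda$, which will pay for one changed bit of the payload. This leads to the main theorem.

\begin{theorem}\label{thm1}
There is a constant $A=A(p)$ with the following property. Let $d$ be odd and sufficiently large, let $K$ be even with $2\le K\le Z^{-d}$, and let $n\ge AKd^2$. Then there is a code of length $n$ with
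\begin{equation}\label{rate}
\log_2M\ge nC-O\big(\sqrt{nd}+Kd^2\big)
\end{equation}
whose privacy loss $\epsilon$ and error probabilities under ML decoding satisfy
\begin{align}
e^{\epsilon}&\le\big(1+O(Z^d)\big)/q_d,\label{priv}\\
P_e&\le2q_d\big(1+O(1/K)\big),\qquad P_{\max}=O(q_d).\label{err}
\end{align}
Here ties are broken by an arbitrary fixed ranking of the counts, or uniformly at random.
\end{theorem}

\begin{proof}
The argument has three steps:
\begin{enumerate}
\item Build the code and verify \eqref{rate}.
\item Reduce ML decoding to biased decoding of the clock, and deduce \eqref{priv}.
\item Show that almost all errors go to a neighboring count, and deduce \eqref{err}.
\end{enumerate}
Uniform tie-breaking is the average over all rankings, and \eqref{priv} and \eqref{err} are preserved by averaging the $p_{j,i}$. We may therefore fix a ranking.

For Step 1, note that the clock has length at most $6Kd^2$. Let $\nu$ be $n$ minus this length, and put
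\begin{equation*}
\xi\triangleq\sqrt{\tfrac32\nu d\ln(1/Z)},\qquad\rho\triangleq p\nu+\xi+2md.
\end{equation*}
If $A$ is large enough, then $\nu\ge n/2$ and $\rho\le\nu/2$. Let $k$ be the largest integer for which \eqref{fail} is at most $Z^{3d}$. Concavity gives $H(\rho/\nu)\le H(p)+(\rho/\nu-p)\log_2\Lambda$, and so
\begin{equation*}
\nu\ge k\ge nC-O\big(\sqrt{nd}+Kd^2\big).
\end{equation*}
The implied constant does not depend on $A$. After increasing $A$, we have $k\ge nC/2$ and $2^k\ge6d$. Apply Lemma~\ref{lem2} with $\Delta=6d$, set $M\triangleq KN$, and define
\begin{equation*}
\bc_i\triangleq\big(\ba(i),\bb_{i\bmod L}\big),\qquad\ba(i)\triangleq\ba_{\lfloor i/K\rfloor}.
\end{equation*}
Then \eqref{rate} holds, and $L$ divides $M$.

For Step 2, write the received word as $(\by,\bz)$. Represent the ranking by an injection $\pi:\cM\to[0,1)$, so that the decoder releases the $j$ maximizing
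\begin{equation*}
\big[\pi(j)-d_H(\by,\ba(j))\big]-d_H(\bz,\bb_{j\bmod L}).
\end{equation*}
For $r\in\mathbb Z_L$, let $\sigma_r(\by)$ be the maximum of the bracket over $j\equiv r\pmod L$, and let $j_r(\by)$ attain it. Neither depends on $\bz$. The decoder finds the state $r$ maximizing $\sigma_r(\by)-d_H(\bz,\bb_r)$ and releases $j_r(\by)$.

We claim that $\sigma(\by)$ is admissible for every $\by$. Its fractional parts are distinct values of $\pi$, and
\begin{equation*}
\lfloor\sigma_r(\by)\rfloor=-\min_{j\equiv r}d_H(\by,\ba(j)).
\end{equation*}
Since $L\mid M$, the map $j\mapsto j-1\bmod M$ is a bijection from the residue class $r$ to the class $r-1$. It leaves $\ba(j)$ unchanged if $K\nmid r$, and changes at most one position otherwise. The integer parts are therefore constant around $\mathbb Z_L$, except for jumps of size at most one at $6d$ places. In particular, any two of them differ by at most $3d$. This proves \eqref{adm}.

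With $r=j\bmod L$, the independence of $\by$ and $\bz$ gives
\begin{equation}\label{mix}
p_{j,i}=\sum_{\by:\,j_r(\by)=j}W(\by|\ba(i))\,Q_{\sigma(\by)}(r\,|\,i\bmod L).
\end{equation}
Replace $i$ by a neighboring count. The range of summation stays the same. If the clock step is full, the payload is unchanged, and by Lemma~\ref{lem3} each term grows by a factor of at most $(1+O(Z^d))/q_d$. If the step is short, the first factor in each term grows by at most $\Lambda$ and the second by at most $1/(\Lambda q_d)$. This proves \eqref{priv}.

For Step 3, let $\bc_i$ be sent. By Hoeffding's inequality, $d_H(\by,\ba(i))\le p\nu+\xi$ except with probability at most $e^{-2\xi^2/\nu}=Z^{3d}$. Suppose that this holds, and that the conclusion of Lemma~\ref{lem2} holds too. Two clock words differ in at most $2md$ positions, so the decoded count $j$ satisfies
\begin{equation*}
d_H(\by,\ba(j))\le d_H(\by,\ba(i))+2md\le\rho.
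\end{equation*}
Put $\tau\triangleq\|i-j\|_M$. By \eqref{spread}, $\tau\le K(2d_H(\ba(i),\ba(j))+2)$. Together with \eqref{clockdist}, this yields
\begin{equation}\label{sep}
d_H(\bc_i,\bc_j)\ge d\min\{\|\tau\|_L,m\}+\frac{\tau}{2K}-O(1).
\end{equation}
Thus $\lambda_i$ is at most $2Z^{3d}$ plus the sum of $\Pr\{X_{d_H(\bc_i,\bc_j)}\ge0\}$ over those $j\ne i$ that satisfy \eqref{sep}. Each $\tau$ arises from at most two values of $j$. We bound the terms by \eqref{tail}.
\begin{itemize}
\item A term with $\tau=1$ equals $q_d$ if the step is full, and is $O(q_d)$ if it is short.
\item The terms with $\tau\in\{2,3\}$ total $O(Z^{2d}/\sqrt d)=O(q_dZ^d)$.
\item The terms with $\|\tau\|_L\ge4$ total $O(Z^{4d}\sum_\tau Z^{\tau/(2K)})=O(KZ^{4d})=O(Z^{3d})$.
\item Every other $\tau$ is within $3$ of a positive multiple of $L$. As $L/(2K)=3d$, these terms total $O(Z^{3d})$.
\end{itemize}
Hence $\lambda_i=O(q_d)$ for every $i$, and $\lambda_i\le2q_d(1+O(Z^d))$ unless $i\bmod L$ is an endpoint of a short step. The exceptions form a fraction at most $4/K$ of $\cM$. Since $Z^d\le1/K$, we obtain \eqref{err}.
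\end{proof}

Algorithm~\ref{alg} collects the construction. With a fixed ranking, the channel is the only source of randomness during operation.

\begin{algorithm}
\caption{The code of Theorem~\ref{thm1} for given $n$, $d$, $K$}\label{alg}
\begin{algorithmic}[1]
\State Form the clock words $\bb_r$, $r\in\mathbb Z_L$, with $L=6dK$.
\State On the remaining positions, fix a walk $(\ba_x)$ from Lemma~\ref{lem2}, with $\Delta=6d$ and with $k,\rho$ as in Step 1.
\State Send the count $i$ as $(\ba_{\lfloor i/K\rfloor},\bb_{i\bmod L})$.
\State Release the smallest index of a nearest codeword.
\end{algorithmic}
\end{algorithm}

If $d\to\infty$ with $d=o(\sqrt n)$, and $K\to\infty$ slowly enough, Theorem~\ref{thm1} gives rate at least $C-o(1)$ and $P_e\le(2+o(1))e^{-\epsilon}$. The theorem offers only a discrete set of privacy levels, and it leaves a small gap to \eqref{geo}. The next result shows that both features are forced by ML decoding.

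\begin{theorem}\label{thm2}
Consider a code of any length and an ML decoder, with any tie-breaking rule, whose privacy loss is at most $\epsilon$.
\begin{enumerate}
\item If $d$ is odd, $0<\eta<1$ and $e^\epsilon\le(1-\eta)/q_{d+2}$, then
\begin{equation*}
P_e\ge\frac{2q_d(1-1/M)}{1+2q_d/\eta}.
\end{equation*}
\item If $\epsilon$ is sufficiently large and $M\ge e^\epsilon$, then
\begin{equation*}
P_e\ge2e^{-\epsilon}+\Omega\big(\sqrt\epsilon\,e^{-2\epsilon}\big).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta_i\triangleq d_H(\bc_i,\bc_{i+1})$. Whenever the decoder releases $i$ or $i+1$, the other of these two counts has the smaller or equal likelihood. Hence \eqref{overlap} and \eqref{dp} give
\begin{equation}\label{pair}
2q_{\delta_i}\ge p_{i+1,i}+p_{i,i+1}\ge e^{-\epsilon}(2-\lambda_i-\lambda_{i+1}).
\end{equation}
Any nonnegative numbers $w_0,\dots,w_{M-1}$ satisfy
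\begin{equation*}
\sum_iw_i-\max_iw_i\ge\sum_{i=0}^{M-2}\min\{w_i,w_{i+1}\}.
\end{equation*}
This form of Hunter's bound \cite{Hunter} follows by charging each pair to its member farther from a fixed maximizer. Taking $w_i=W(\by|\bc_i)$ and summing over $\by$, we get
\begin{equation}\label{path}
MP_e\ge2\sum_{i=0}^{M-2}q_{\delta_i}.
\end{equation}

For the first claim, at most $MP_e/\eta$ indices have $\lambda_i+\lambda_{i+1}\ge2\eta$. For each of the others, \eqref{pair} gives $q_{\delta_i}>q_{d+2}$. Then $\delta_i\le d+1$, and so $q_{\delta_i}\ge q_{d+1}=q_d$. By \eqref{path}, $MP_e\ge2q_d(M-1-MP_e/\eta)$, which rearranges to the claim.

For the second claim, we may assume $P_e\le3e^{-\epsilon}$. Let $f_i\triangleq\sum_{j:|j-i|\ge2}p_{j,i}$. Summing the second inequality in \eqref{pair} gives
\begin{align}
P_e&\ge2e^{-\epsilon}\Big(1-\frac1M-P_e\Big)+\frac1M\sum_if_i\nonumber\\
&\ge2e^{-\epsilon}-8e^{-2\epsilon}+\frac1M\sum_if_i.\label{split}
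\end{align}
Call $i\in[0:M-3]$ \emph{good} if $\lambda_i,\lambda_{i+1},\lambda_{i+2}<\frac12$. At least $M-2-6MP_e\ge M/2$ indices are good. Let $D$ be the largest integer with $q_D\ge e^{-\epsilon}/2$, so that $D=\Theta(\epsilon)$ by Lemma~\ref{lem1}.

Fix a good $i$. By \eqref{pair}, $\delta_i,\delta_{i+1}\le D$. Also $\bc_i\ne\bc_{i+2}$, since otherwise $\lambda_i+\lambda_{i+2}\ge1$. The set $T$ on which $\bc_i$ and $\bc_{i+2}$ differ therefore has size $t\in[1:2D]$. Let
\begin{equation*}
\omega(\by)\triangleq\min\{W(\by|\bc_i),W(\by|\bc_{i+2})\}.
\end{equation*}
Every count other than $i+1$ differs by at least two from $i$ or from $i+2$. So $f_i+f_{i+2}$ is at least the $\omega$-mass of the words to which $\bc_i$ or $\bc_{i+2}$ is strictly closer than $\bc_{i+1}$.

The measure $\omega$ is the product of a measure on the positions in $T$ and the channel law on the remaining positions. Consider the patterns on $T$ that lie at distance less than $t/2$ from one of $\bc_i,\bc_{i+2}$. They have mass $2\Pr\{X_t>0\}$. Complementation on $T$ preserves this set and the measure, so at least half of this mass lies at distance at least $t/2$ from $\bc_{i+1}$ on $T$. Outside $T$, the word $\bc_{i+1}$ is no closer than $\bc_i$ with probability at least $\frac12$. By Lemma~\ref{lem1},
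\begin{align*}
f_i+f_{i+2}&\ge\tfrac12\Pr\{X_t>0\}=\Omega\big(Z^{2D}/\sqrt D\big)\\
&=\Omega\big(\sqrt D\,q_D^2\big)=\Omega\big(\sqrt\epsilon\,e^{-2\epsilon}\big).
\end{align*}
Summing over good $i$ and substituting in \eqref{split} completes the proof.
\end{proof}

For each $n$, take the infimum of $P_e$ over all codes of length $n$ with $M\ge2^{nR}$ and all their ML decoders with privacy loss at most $\epsilon$, or take $1$ if there are none. Let $P^*(\epsilon,R)$ be the upper limit of this quantity as $n\to\infty$.

\begin{corollary}\label{cor}
There are levels $\epsilon_d=\ln(1/q_d)+O(Z^d)$, indexed by the sufficiently large odd $d$, such that the following hold for every $R\in(0,C)$.
\begin{enumerate}
\item At $\epsilon=\epsilon_d$,
\begin{equation*}
P^*(\epsilon,R)=P_{\mathrm{geo}}(\epsilon)+\Theta\big(\sqrt\epsilon\,e^{-2\epsilon}\big).
\end{equation*}
\item For fixed $\zeta>0$, as $d\to\infty$, we have $P^*(\epsilon,R)=(2+o(1))q_d$ uniformly for $\epsilon_d\le\epsilon\le\epsilon_{d+2}-\zeta$.
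\item As $\epsilon\to\infty$, the ratio $P^*(\epsilon,R)/P_{\mathrm{geo}}(\epsilon)$ has lower limit $1$ and upper limit $\frac{1}{4p(1-p)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm1}, take the largest even $K\le Z^{-d}$ and let $n\to\infty$. Define $\epsilon_d$ as the logarithm of the bound in \eqref{priv}. Then
\begin{equation}\label{upper}
P^*(\epsilon,R)\le2q_d(1+O(Z^d))\quad\text{for all }\epsilon\ge\epsilon_d.
\end{equation}
We have $Z^d=\Theta(\sqrt{\epsilon_d}\,e^{-\epsilon_d})$ and $P_{\mathrm{geo}}(\epsilon)=2e^{-\epsilon}+O(e^{-2\epsilon})$. The first statement now follows from the second claim of Theorem~\ref{thm2}, which also identifies the lower limit as $1$. The second statement follows from \eqref{upper} and the first claim of Theorem~\ref{thm2} with $\eta=(1-e^{-\zeta})/2$.

Finally, $e^{\epsilon_{d+2}}q_d\to Z^{-2}$ by Lemma~\ref{lem1}. The upper limit is thus at most $Z^{-2}$ by \eqref{upper}, and at least $e^{-\zeta}Z^{-2}$ for every small $\zeta>0$ by the second statement.
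\end{proof}

We close with two comparisons. The first isolates the contribution of the decoder. Suppose that the channel output itself must be private, that is, $\epsilon_{\mathrm{ch}}\le\epsilon$. The bound \eqref{path} makes no use of privacy, and ML decoding minimizes $P_e$. Hence every code and every decoder then have
\begin{equation*}
P_e\ge q_{\lfloor\epsilon/\ln\Lambda\rfloor}=e^{-\epsilon/\kappa-O(\ln\epsilon)},\qquad\kappa\triangleq\frac{\ln\Lambda}{\ln(1/Z)}.
\end{equation*}
Since $\Lambda Z^2=4(1-p)^2>1$, we have $\kappa>2$. For example, $\kappa\approx4.3$ at $p=0.1$, and $\kappa\to\infty$ as $p\to\frac12$. For a prescribed small error probability, releasing only the ML decision therefore divides the necessary privacy loss by at least $\kappa-o(1)$. For the Hamming scheme of \cite{RV1}, decoding divides the loss by $1+O(1/n)$.

The second comparison concerns linear codes. It uses a counting argument known from bounds on min-entropy leakage under DP \cite{Alvim,BK}.

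\begin{theorem}\label{thm3}
Arrange the $2^k$ words of a binary linear code of dimension $k$ in any order. Use syndrome decoding, or ML decoding with uniform tie-breaking. If the privacy loss is at most $\epsilon$, then
\begin{equation*}
P_e\ge1-(1+e^{-\epsilon})^{-k}.
\end{equation*}
\end{theorem}

\begin{proof}
Both decoders commute with translation by codewords, so $p_{j,i}=\phi(\bc_i\oplus\bc_j)$ for a distribution $\phi$ on the code. The differences of consecutive codewords span the code, so they contain a basis $\bg_1,\dots,\bg_k$. By \eqref{dp}, $\phi(\bc\oplus\bg_s)\ge e^{-\epsilon}\phi(\bc)$ for every codeword $\bc$ and every $s$. A sum of $w$ distinct basis words thus has probability at least $e^{-w\epsilon}\phi(\mathbf 0)$. Summing over the code gives $1\ge(1+e^{-\epsilon})^k\phi(\mathbf 0)$, and $P_e=1-\phi(\mathbf 0)$.
\end{proof}

For fixed $\epsilon$ and any positive rate, the probability of correct decoding of such a linear scheme is exponentially small in $n$. For large $\epsilon$ and every rate below capacity, the codes of Theorem~\ref{thm1} keep it at $1-O(e^{-\epsilon})$.

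\section{Conclusion}
We determined, for large $\epsilon$, how much privacy ML decoding can draw from a fixed BSC when a count is encoded deterministically. The optimal average error is asymptotically a staircase that is the same for all positive rates below capacity. Its corners lie above the curve of the geometric mechanism by $\Theta(\sqrt\epsilon\,e^{-2\epsilon})$. Thus privacy for free can be asymptotically as accurate as deliberately added noise, with no loss of rate. The results are asymptotic, with unoptimized constants, and we give no efficient ML decoder for these codes. For the worst-case error we obtain the optimal order $e^{-\epsilon}$, but we do not know whether the constant $2$ is attainable at positive rate.

\appendices
\section{Proof of Lemma \ref{lem1}}\label{AppA}
For $x\equiv\ell\pmod2$ with $|x|\le\ell$, put $h\triangleq(\ell+x)/2$. Then
\begin{equation}\label{tilt}
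\Pr\{X_\ell=x\}=Z^\ell\Lambda^{-x/2}\,2^{-\ell}\binom{\ell}{h}.
\end{equation}
Since $2^{-\ell}\binom\ell h\le\ell^{-1/2}$, summing a geometric series gives \eqref{tail}. For \eqref{point}, we use $\binom\ell h\ge2^{\ell H(h/\ell)}/\sqrt{2\ell}$. This follows from \cite[Lemma 17.5.1]{CT} for $0<h<\ell$ and is trivial otherwise. We combine it with $(1-H(\frac{1+s}2))\ln2\le s^2$, a consequence of $\ln(1+s)\le s$, at $s=x/\ell$. The two estimates give $q_\ell=\Theta(Z^\ell/\sqrt\ell)$.

A decoder of the repetition code may ignore a position, so $q_\ell$ is nonincreasing. For odd $d$, the majority of the first $d$ positions is an ML rule for length $d+1$, so $q_{d+1}=q_d$. Finally, \eqref{tilt}, Stirling's formula and dominated convergence show that, along odd $d$,
\begin{equation*}
\frac{\sqrt d\,q_d}{Z^d}\to\sqrt{\frac2\pi}\sum_{x=1,3,5,\dots}\Lambda^{-x/2}.
\end{equation*}
Hence $q_{d+2}/q_d\to Z^2$.

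\section{Proof of Lemma \ref{lem2}}\label{AppB}
Let $\bx_s$, $s\in\mathbb Z_{2^k}$, be a cyclic Gray ordering of $\mathbb F_2^k$. Let $\mathbf G$ be a uniformly random binary $k\times\nu$ matrix with columns $\bg_1,\dots,\bg_\nu$. Start from $\bx_0\mathbf G$. In round $s$, overwrite the positions $1,\dots,\nu$ in this order, one per time unit, with those of $\bx_{s+1}\mathbf G$. This gives a periodic sequence $\bw_\tau$, $\tau\in\mathbb Z_{\nu2^k}$. At time $\tau=s\nu+t$ with $0\le t<\nu$, position $\alpha$ holds $\bx_{s+1}\bg_\alpha$ if $\alpha\le t$, and $\bx_s\bg_\alpha$ otherwise.

Call two times $\tau=s\nu+t$ and $\tau'=s'\nu+t'$ \emph{distant} if their cyclic distance exceeds $\nu$. Every position is then overwritten on both arcs between them, so it is computed from different Gray words at the two times. Therefore
\begin{equation*}
\bw_\tau\oplus\bw_{\tau'}=(\bv_1\bg_1,\dots,\bv_\nu\bg_\nu)
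\end{equation*}
with all $\bv_\alpha\ne\mathbf 0$, and this word is uniform on $\{0,1\}^\nu$. The tuple $(\bv_1,\dots,\bv_\nu)$ is determined by $\bx_s\oplus\bx_{s'}$, the unit vectors $\bx_s\oplus\bx_{s+1}$ and $\bx_{s'}\oplus\bx_{s'+1}$, and the numbers $t,t'$. Hence at most $2^kk^2\nu^2\le2^k\nu^4$ tuples occur among all distant pairs.

Call a noise vector \emph{bad} if it is within distance $\rho$ of $\bw_\tau\oplus\bw_{\tau'}$ for some distant pair. A ball of radius $\rho\le\nu/2$ has at most $2^{\nu H(\rho/\nu)}$ points. By a union bound over the tuples, the probability of bad noise, averaged over $\mathbf G$, is at most half of \eqref{fail}. The matrix $\mathbf G$ has no zero row with probability at least $1-k2^{-\nu}\ge\frac12$. We can therefore fix a $\mathbf G$ without zero rows for which the probability of bad noise is at most \eqref{fail}.

Keep only the times $\tau$ with $\bw_\tau\ne\bw_{\tau-1}$. Each round produces at least one, so the kept words form a cyclic list of length at least $2^k$, in which consecutive words are at distance one. Duplicate fewer than $\Delta$ different entries in place, so that the length $N$ is a multiple of $\Delta$. The resulting list is $(\ba_x)$.

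Suppose that $\ba_x$ is sent, the noise is not bad, and $d_H(\by,\ba_{x'})\le\rho$. Then the times of $\ba_x$ and $\ba_{x'}$ are not distant. No position is overwritten twice on the shorter arc between them. This arc, with its endpoints, therefore contains exactly $d_H(\ba_x,\ba_{x'})+1$ kept times. Each contributes at most two entries to the list, which proves \eqref{spread}.

\section{Proof of Lemma \ref{lem3}}\label{AppC}
We omit the subscript $\sigma$. All estimates are uniform in $\sigma$, $K$ and the states. Let $B_v$ be the number of ones minus the number of zeros in block $v$ of $\bz$. The selected state maximizes the score
\begin{equation*}
S_s\triangleq\sigma_s+\sum_{v\in\cI_s}B_v.
\end{equation*}
Let $\bb_u$ be sent. Put $Y_v\triangleq-B_v$ for $v\in\cI_u$ and $Y_v\triangleq B_v$ otherwise. The $Y_v$ are independent, $Y_v$ is distributed as $X_{\ell_v}$, and
\begin{equation}\label{diff}
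S_r-S_u=\sigma_r-\sigma_u+\sum_{v\in\cI_u\triangle\cI_r}Y_v.
\end{equation}
For $r\ne u$, write $t\triangleq\|r-u\|_L$ and
\begin{equation*}
\beta(r|u)\triangleq Z^{d\min\{t,m\}}\Lambda^{(\sigma_r-\sigma_u)/2}.
\end{equation*}

\subsection{Upper bounds and neighboring states}
By \eqref{diff}, \eqref{clockdist} and \eqref{tail},
\begin{equation}\label{Qup}
Q(r|u)\le\Pr\{S_r>S_u\}=O\big(\beta(r|u)/\sqrt d\big).
\end{equation}
For $t\le m$ we have $\sigma_r-\sigma_u=O(1)$, so this bound is $O(Z^{td}/\sqrt d)$. For $t>m$, \eqref{adm} and \eqref{mcond} give $\beta(r|u)\le Z^{md}\Lambda^{2d}\le Z^{4d}$. Since $L\le6dZ^{-d}$,
\begin{equation}\label{others}
\sum_{r:\,\|r-u\|_L\ge2}\Pr\{S_r>S_u\}=O(q_dZ^d).
\end{equation}
Each of the two neighbors of $u$ outscores $u$ with probability $O(q_d)$. In particular, $Q(u|u)\ge\frac12$. These two events involve disjoint pairs of blocks, so both occur with probability $O(q_d^2)$. A neighbor $u'$ is selected if it is the only state that outscores $u$. Hence
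\begin{equation*}
Q(u'|u)\ge\Pr\{S_{u'}>S_u\}-O(q_dZ^d).
\end{equation*}
For a full step, $|\sigma_u-\sigma_{u'}|<1$ and $X_d$ is odd, so $\Pr\{S_{u'}>S_u\}=q_d$ exactly. For a short step, $|\sigma_u-\sigma_{u'}|<2$, so this probability is at least $2\Lambda q_d$ by \eqref{gcond}. Thus
\begin{equation}\label{Qnb}
Q(u'|u)\ge\begin{cases}q_d(1-O(Z^d)),&\text{for a full step},\\ \Lambda q_d,&\text{for a short step}.\end{cases}
\end{equation}

\subsection{A typical event}
Fix $r\ne u$, and put $\cU\triangleq\cI_u\cup\cI_r$ and $\mu\triangleq\theta d/4$. By \eqref{mcond}, $m\mu-4d=\Omega(d)$. Let $\mathcal T$ be the event that
\begin{enumerate}
\item $B_v\ge0$ for every $v\in\cI_u\cap\cI_r$;
\item $B_v\le-\mu$ for every $v\notin\cU$ that lies in a window meeting $\cU$;
\item $\sum_{v\in\cI_s}B_v\le-m\mu$ for every window $\cI_s$ disjoint from $\cU$.
\end{enumerate}
The mean of $Y_v$ is $-2\mu+O(1)$. The first two conditions concern $O(1)$ blocks, and so they fail with probability $e^{-\Omega(d)}$. By Hoeffding's inequality and \eqref{mcond}, the third fails for a given window with probability $O(e^{-\theta^2md/16})=O(Z^{2d})$. There are at most $6dZ^{-d}$ windows, so $\Pr\{\mathcal T\}\ge\frac12$.

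The event $\mathcal T$ is independent of the blocks in $\cI_u\triangle\cI_r$. We now prescribe values on those blocks that, together with $\mathcal T$, force the selection of $r$.

\subsection{Lower bound for $1\le t\le m$}
Let $u=u_0,u_1,\dots,u_t=r$ be the shorter arc from $u$ to $r$. Its $t$ steps flip $2t$ distinct blocks, which make up $\cI_u\triangle\cI_r$. Let $v_0$ be one of the two blocks of the first step. On each of the other $2t-1$ blocks, give $Y_v$ any value in $[1,\sqrt d]$ with the parity of $\ell_v$. Then give $Y_{v_0}$ the unique value with the parity of $\ell_{v_0}$ for which $0<S_r-S_u\le2$.

All prescribed values are $O(\sqrt d)$ in magnitude, and their sum is $O(1)$ by \eqref{diff}. By \eqref{point}, each such assignment has probability $\Omega(Z^{td}d^{-t})$. There are $\Omega(d^{t-1/2})$ assignments.

Under any of them, each step after the first raises the score, since its blocks contribute at least $2$ and the bias changes by less than $2$. So $r$ outscores all other states on the arc. The windows contained in $\cU$ are exactly those of the arc. Let $s$ be a state off the arc, and assume $\mathcal T$.
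\begin{itemize}
\item Suppose that $\cI_s$ meets $\cU$. Then $\sigma_r-\sigma_s=O(1)$. Every block of $\cI_r\setminus\cI_s$ has $B_v\ge-O(\sqrt d)$. Every block of $\cI_s\setminus\cI_r$ has $B_v\le O(\sqrt d)$, and at least one has $B_v\le-\mu$. Hence $S_r-S_s\ge\mu-O(\sqrt d)>0$.
\item Otherwise, $S_r-S_s\ge m\mu-4d-O(\sqrt d)>0$.
\end{itemize}
Therefore $r$ is selected, and
\begin{equation}\label{Qnear}
Q(r|u)=\Omega\big(Z^{td}/\sqrt d\big),\qquad1\le t\le m.
\end{equation}

\subsection{Lower bound for $t>m$}
Now $\cI_u$ and $\cI_r$ are disjoint, and they are separated by at least one block on each side. Put $g\triangleq(\sigma_u-\sigma_r)/(2m)$, so that $|g|\le2d/m<\mu/2$. For each of the $2m$ blocks of $\cU$, give $Y_v$ the value in $(g,g+2]$ with the parity of $\ell_v$. These values satisfy $|Y_v|\le\ell_v$ and $\sum_{v\in\cU}Y_v^2/\ell_v\le16d/m+O(1)$. By \eqref{point}, the assignment has probability
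\begin{equation*}
\Omega\big(\beta(r|u)\,d^{-m}e^{-16d/m}\big)=\Omega\big(\beta(r|u)Z^{d/2}\big),
\end{equation*}
where we used $m\ln(1/Z)>32$. It gives $S_r>S_u$ by \eqref{diff}. Let $s\notin\{u,r\}$, so that $\cI_s$ contains a block outside $\cU$, and assume $\mathcal T$.
\begin{itemize}
\item If $\cI_s$ meets both $\cI_u$ and $\cI_r$, then $t<2m$. So $g=O(1)$, and $B_v=O(1)$ on $\cU$. Hence $S_r-S_s\ge\mu-O(1)>0$.
\item If $\cI_s$ meets $\cI_w$ for exactly one $w\in\{u,r\}$, then $\sigma_w-\sigma_s=O(1)$. The sets $\cI_w\setminus\cI_s$ and $\cI_s\setminus\cI_w$ have the same positive size. We have $B_v\ge-\mu/2-2$ on the first and $B_v\le-\mu$ on the second. Hence $S_r\ge S_w\ge S_s+\mu/2-O(1)>S_s$.
\item If $\cI_s$ is disjoint from $\cU$, then
\begin{equation*}
S_r\ge\frac{\sigma_r+\sigma_u}2\ge\sigma_s-4d>\sigma_s-m\mu\ge S_s.
\end{equation*}
\end{itemize}
Therefore $r$ is selected, and
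\begin{equation}\label{Qfar}
Q(r|u)=\Omega\big(\beta(r|u)Z^{d/2}\big),\qquad t>m.
\end{equation}

\subsection{The ratio}
Let $\{u,u'\}$ be a step. For $r=u'$, the lemma follows from \eqref{Qnb} and $Q(u'|u')\le1$. For $r=u$, the ratio $Q(r|u')/Q(r|u)$ is at most $2$.

Now let $r\notin\{u,u'\}$, and note that $\|r-u'\|_L$ differs from $t$ by at most one. If $t\le m$, then \eqref{Qup} gives $Q(r|u')=O(Z^{(t-1)d}/\sqrt d)$, and the ratio is $O(Z^{-d})$ by \eqref{Qnear}. If $t>m$, then $\beta(r|u')\le\Lambda\beta(r|u)$, and the ratio is $O(Z^{-d/2})$ by \eqref{Qup} and \eqref{Qfar}.

For every $r\ne u'$, the ratio is thus $O(Z^{-d})=O(1/(q_d\sqrt d))$. This is below $1/(\Lambda q_d)$ for sufficiently large $d$, which completes the proof.

\begin{thebibliography}{99}

\bibitem{DR}
C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, no.~3--4, pp.~211--407, 2014.

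\bibitem{GRS}
A.~Ghosh, T.~Roughgarden, and M.~Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, pp.~1673--1693, 2012.

\bibitem{RV2}
B.~Rassouli and M.~Varasteh, ``Differentially private consistent release of counting queries,'' arXiv:2607.10952, 2026.

\bibitem{LS}
D.~Liu and O.~Simeone, ``Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~1, pp.~170--185, 2021.

\bibitem{VS}
M.~Varasteh and P.~Sharifi, ``Privacy via modulation rotation and inter-symbol interference,'' arXiv:2601.12394, 2026.

\bibitem{RV1}
B.~Rassouli and M.~Varasteh, ``Differential privacy over Hamming codes,'' arXiv:2606.27849, 2026.

\bibitem{LP}
D.~R. Lolck and R.~Pagh, ``Shannon meets Gray: Noise-robust, low-sensitivity codes with applications in differential privacy,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2024, pp.~1050--1066.

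\bibitem{ALP}
M.~Aum\"uller, C.~J. Lebeda, and R.~Pagh, ``Representing sparse vectors with differential privacy, low error, optimal space, and fast access,'' \emph{J. Privacy Confidentiality}, vol.~12, no.~2, 2022.

\bibitem{FW}
D.~Fathollahi and M.~Wootters, ``Improved construction of robust Gray codes,'' arXiv:2401.15291, 2024.

\bibitem{GW}
V.~Guruswami and H.-P. Wang, ``Capacity-achieving Gray codes,'' arXiv:2406.17669, 2024.

\bibitem{CFGWY}
R.~Con, D.~Fathollahi, R.~Gabrys, M.~Wootters, and E.~Yaakobi, ``Robust Gray codes approaching the optimal rate,'' arXiv:2406.17689, 2024.

\bibitem{LPB}
J.~Lebensold, D.~Precup, and B.~Balle, ``On the privacy of selection mechanisms with Gaussian noise,'' arXiv:2402.06137, 2024.

\bibitem{Hunter}
D.~Hunter, ``An upper bound for the probability of a union,'' \emph{J. Appl. Probab.}, vol.~13, no.~3, pp.~597--603, 1976.

\bibitem{Alvim}
M.~S. Alvim, M.~E. Andr\'es, K.~Chatzikokolakis, P.~Degano, and C.~Palamidessi, ``Differential privacy: On the trade-off between utility and information leakage,'' in \emph{Proc. Formal Aspects of Security and Trust}, 2011.

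\bibitem{BK}
G.~Barthe and B.~K\"opf, ``Information-theoretic bounds for differentially private mechanisms,'' in \emph{Proc. IEEE Computer Security Foundations Symp.}, 2011.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Hoboken, NJ: Wiley, 2006.

\end{thebibliography}
\end{document}
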